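# Evaluation complexity $O(\varepsilon^{-3/2})$ for continuously differentiable functions with finitely many smooth pieces

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Raydan proved that their cubic-regularization method finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations when the Hessian is Lipschitz continuous. We show that the same order can be attained when the Hessian jumps. The objective is continuously differentiable, bounded below, and made of $m$ unknown pieces with Lipschitz Hessians. Each evaluation returns the function value, the gradient and the Hessian of an active piece. Our method is deterministic, its bound does not depend on the dimension, and the size of the jumps enters only through an additive logarithm. For fixed $m\ge4$ and small $\varepsilon$, the bound is optimal among deterministic methods up to a constant factor. The constant obtained grows superexponentially with $m$, and only evaluations are counted.

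**Keywords** Unconstrained minimization · Piecewise smooth functions · Evaluation complexity · Newton-type methods

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable but may have discontinuous second derivatives. We call $x$ an $\varepsilon$-stationary point if $\|\nabla f(x)\|\le\varepsilon$.

When the Hessian is Lipschitz continuous, cubic regularization finds such a point in $O(\varepsilon^{-3/2})$ evaluations [6, 15]. Martínez and Raydan [14, Theorem 2.1] established this order for a variable-norm method with separable subproblems. The exponent is optimal for that class [5]. Related results cover Hölder continuous Hessians [9] and generalized smoothness conditions [8], and a smaller exponent is possible if the third derivative is also Lipschitz [12]. All these results require a continuous Hessian.

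Many objectives do not have one. Quadratic penalties and augmented Lagrangians for inequality constraints contain terms of the form $\max\{0,h(x)\}^2$. So does the molecule packing problem [3], which is the application mentioned in [14]. Across the surface $h(x)=0$, the linear model of the gradient has an error of first order, and the usual analysis breaks down.

If $f$ is a composition whose outer function is known and whose inner functions can be evaluated separately, the kinks can be built into the model; see [7]. If only $f$ and its derivatives are available, the best dimension-independent bound that we know is $O(\varepsilon^{-2})$. This is the bound of the gradient method for Lipschitz gradients, and also the nonconvex bound of the semismooth Newton method in [1]; see [2, 11] for recent work on second-order methods in this setting. A Lipschitz gradient alone allows nothing better, even if derivatives of all orders are supplied [5].

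We will show that finiteness of the number of pieces restores the exponent $3/2$. Suppose that $f\ge f_{min}$ has $m$ pieces, whose Hessians are $L$-Lipschitz and have norm at most $M$ at the initial point $x^0$. Then an $\varepsilon$-stationary point can be found with at most

$$C_m\left(1+\frac{\sqrt L\,(f(x^0)-f_{min})}{\varepsilon^{3/2}}\right)+8(m-1)\log_2\left(1+\frac{M}{\sqrt{L\varepsilon}}\right) \tag{2}$$

evaluations, where $C_m$ depends only on $m$. We assume nothing about convexity or about the shape of the pieces, and the method is never told which piece is active. For $m=1$ the hypothesis is that of [14], and (2) has the known optimal order. The contribution is the case $m\ge2$, which we treat with a different algorithm. Its constant is very large, so the result is a theoretical one.

Several ingredients have antecedents. Lists of quadratic models appear in bundle-Newton methods [13], and Zhang and Sra [18] exploit a finite number of unknown pieces to obtain linear convergence under growth conditions. Drawing a useful certificate from a failed descent attempt is the theme of [4]. Lemma 2.2 uses the Ramsey argument of [10]. The splitting in Lemma 2.3 was suggested by Simon's factorization forests [16], and the weights in Sect. 3 by the working-set analysis of Sleator and Tarjan [17].

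Section 2 defines the algorithm and bounds all its evaluations except those of a one-dimensional search. Section 3 describes that search and proves (2). Section 4 shows that both terms of (2) are needed, and Sect. 5 discusses limitations and open questions.

## 2 Model algorithm and convergence properties

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

**Assumption A** The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $f\ge f_{min}$. There are a partition $X_1,\dots,X_m$ of $\mathbb R^n$ and functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz Hessians, $L>0$, such that $\nabla f=\nabla f_c$ on $X_c$.

We call the sets $X_c$ *pieces*; they are arbitrary and may be empty. An *evaluation* at $x\in X_c$ returns $f(x)$, $\nabla f(x)$ and $H(x)=\nabla^2f_c(x)$, but not $c$. We write $M=\max_c\|\nabla^2f_c(x^0)\|$.

Such a partition exists for every continuously differentiable $f$ with $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$. Indeed, finitely many closed sets $\{f=f_c\}$ cover the space. Hence so do the closures of their interiors, and on these closures $\nabla f=\nabla f_c$.

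An evaluation at $z$ provides the quadratic

$$T_z(y)=f(z)+\nabla f(z)^T(y-z)+\tfrac12(y-z)^TH(z)(y-z),$$

which satisfies

$$\|\nabla f(y)-\nabla T_z(y)\|\le \tfrac L2\|y-z\|^2\quad\text{if $y$ and $z$ lie in the same piece.} \tag{3}$$

Given $\varepsilon>0$, define

$$P=m^2\,2^{m-1}\,m!,\qquad \eta_2=\frac{\varepsilon}{16P},\qquad \eta_1=\frac{\eta_2}{20^m},\qquad \eta_0=\frac{\eta_1}{20^m},\qquad r=\sqrt{\frac{\eta_0}{2L}}. \tag{4}$$

Thus $r=\sqrt{\varepsilon/L}\,/D$, where $D=20^m\sqrt{32P}$.

Iteration $k$ works in the closed ball $\mathcal B_k$ with center $x^k$ and radius $r$. It keeps a list of *models* $q_1,q_2,\dots$, each of the form $T_z$ with $z\in\mathcal B_k$. We write $g_i=\nabla q_i$ and $B_i=\nabla^2q_i$. Model $i$ *fits* $y$ if $\|\nabla f(y)-g_i(y)\|\le\eta_0$. A point of $\mathcal B_k$ is *new* if no model in the list fits it.

We say that a segment $S$ has an *$(i,\eta)$-gap* if there is $\rho\in\{\eta,20\eta,\dots,20^{m-1}\eta\}$ such that

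$$\|g_j(w)-g_i(w)\|\notin(\rho,5\rho]\quad\text{for all $w\in S$ and all models $j$.} \tag{5}$$

This property can be checked without evaluations. On such a segment, the continuous map $\nabla f$ cannot move far from $g_i$ without passing through a new point.

The algorithm builds a polygonal path $y_0,y_1,\dots$ and gives each vertex a label $i_t$, which names the model used there. Most vertices are never evaluated. Those that are evaluated may be submitted to two tests. The *gradient test* at $t$ is

$$\|\nabla f(y_t)-g_{i_t}(y_t)\|\le\eta_1. \tag{6}$$

The *value test* for $s<t$ applies only if $s$ has passed (6) and $[y_s,y_t]$ has an $(i_s,\eta_1)$-gap. It is

$$|(f-q_{i_s})(y_t)-(f-q_{i_s})(y_s)|\le\eta_2\|y_t-y_s\|. \tag{7}$$

**Algorithm 2.1** Let $x^0$, $\varepsilon$, $m$ and $L$ be given. Evaluate at $x^0$ and set $k\leftarrow0$.

**Step 1:** Start a list with the single model $q_1=T_{x^k}$.

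**Step 2:** Choose an integer $N\ge1$ such that $h=r/N$ satisfies $h\max_i\|B_i\|\le\eta_0/4$. Let the pair $(x^k,1)$ be the only *anchor*. Set $y_0=x^k$ and $t\leftarrow0$.

**Step 3:** If there is an anchor $(z,i)$ such that $[z,y_t]$ has an $(i,\eta_0)$-gap, attach $t$ to one such anchor and set $i_t=i$. Otherwise evaluate at $y_t$ and proceed as follows.

- If $y_t$ is new, append $T_{y_t}$ to the list and go to Step 2.
- If not, choose a model $i_t$ that fits $y_t$, create the anchor $(y_t,i_t)$, and attach $t$ to it.

**Step 4:** Let $g=g_{i_t}(y_t)$.

- If $\|g\|\le\varepsilon/2$, evaluate at $y_t$. If (6) holds, stop and return $y_t$. If it fails, go to Step 6.
- If $\|g\|>\varepsilon/2$ and $t<N$, set $y_{t+1}=y_t-hg/\|g\|$, update $t\leftarrow t+1$, and go to Step 3.
- If $\|g\|>\varepsilon/2$ and $t=N$, go to Step 5.

**Step 5:** Evaluate at $y_N$ and check the descent condition

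$$f(y_N)\le f(x^k)-\varepsilon r/8. \tag{8}$$

If it holds, set $x^{k+1}=y_N$, update $k\leftarrow k+1$, and go to Step 1. Otherwise find a failed test by the procedure of Lemma 2.3.

**Step 6:** From the failed test, compute a new point $w$ with Algorithm 3.1. Append $T_w$ to the list and go to Step 2.

*Remarks*

1. A returned point is $\varepsilon$-stationary, because $\varepsilon/2+\eta_1\le\varepsilon$.
2. Each execution of Step 2 begins a *round*. The path of a round has length at most $r$, so it stays in $\mathcal B_k$.
3. The algorithm uses neither $M$ nor $f_{min}$. Corollary 3.1 will remove the need to know $m$ and $L$.

The first lemma limits the number of rounds.

**Lemma 2.1** *Under Assumption A, the list never contains more than $m$ models. Hence an iteration has at most $m$ rounds.*

*Proof* If $T_z$ is in the list and $w\in\mathcal B_k$ lies in the same piece as $z$, then (3) gives $\|\nabla f(w)-\nabla T_z(w)\|\le2Lr^2=\eta_0$. So $w$ is not new. The models therefore come from different pieces. □

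Next we show that gaps cannot be avoided for long. This is the reason why $n$ does not appear in our bounds.

**Lemma 2.2** *Fix a list of at most $m$ models and $\eta>0$.*

*(a) If $\|z-y\|\max_j\|B_j\|\le\eta/4$, then $[y,z]$ has an $(i,\eta)$-gap for every $i$.*

*(b) Among more than $P$ points, each labelled by a model, there are two with the same label $i$ whose segment has an $(i,\eta)$-gap.*

*Proof* Fix $i$ and write $d_j=g_j-g_i$. The $m$ intervals $(\rho/2,10\rho]$, for $\rho\in\{\eta,\dots,20^{m-1}\eta\}$, are disjoint. At a point $y$, at most $m-1$ of the numbers $\|d_j(y)\|$ are nonzero. So there is $\rho=\rho(y)$ for which every $j$ is either *near*, meaning $\|d_j(y)\|\le\rho/2$, or *far*, meaning $\|d_j(y)\|>10\rho$.

In (a), each $d_j$ changes by at most $\eta/2\le\rho/2$ along the segment. Thus (5) holds.

For (b), classify the points by their label, by $\rho(y)$, and by their set of far indices. There are at most $m^22^{m-1}$ classes. Let $y,z$ belong to one class. By convexity, near indices satisfy $\|d_j\|\le\rho/2$ on $[y,z]$. If $j$ is far and the angle between $d_j(y)$ and $d_j(z)$ is at most $120^\circ$, both vectors have inner product greater than $5\rho$ with their unit bisector. Since $d_j$ is affine, $\|d_j\|>5\rho$ on $[y,z]$.

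Suppose that no pair in the class has a gap. Then each pair can be coloured with a far index $j$ whose angle exceeds $120^\circ$. There is no monochromatic triangle, since three unit vectors cannot have pairwise inner products below $-1/2$. Let $R_l$ be the largest number of vertices of a complete graph that can be so coloured with $l$ colours. Grouping the neighbours of one vertex by colour gives $R_l\le1+lR_{l-1}$, with $R_0=1$. Hence $R_l\le(l+1)!$, and each class has at most $m!$ points. □

If (8) fails, the models were wrong somewhere on the path. Bisection would locate the error with about $\log_2N$ evaluations. The following procedure has a cost that does not depend on $N$.

**Lemma 2.3** *If (8) does not hold, a failed test can be found with at most $P(2P+4)$ additional evaluations.*

*Proof* We apply the gradient test at $0$, at $N$, and at every index evaluated below. The procedure ends as soon as any test fails, so we describe it assuming that all tests are passed.

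Call an interval of indices $[s,t]$ *$\theta$-slow* if

$$f(y_t)-f(y_s)>-\theta h(t-s).$$

This forces $s<t$. If a $\theta$-slow interval is cut into consecutive parts with common endpoints, one of the parts is $\theta$-slow. By hypothesis, $[0,N]$ is $(\varepsilon/8)$-slow.

By Lemma 2.2(a), the value test applies to a single step $[t,t+1]$ with evaluated endpoints. When it is passed,

$$f(y_{t+1})-f(y_t)\le-\frac{\varepsilon h}2+\frac{h^2}2\|B_{i_t}\|+\eta_2h\le-\frac{\varepsilon h}4. \tag{9}$$

So a tested single step is not $\theta$-slow for any $\theta\le\varepsilon/4$.

Call two distinct indices *linked* if they have the same label $i$ and the segment between their vertices has an $(i,\eta_1)$-gap. The *rank* of an interval is the largest size of a subset that contains no linked pair. By Lemma 2.2(b), every nonempty interval has rank between $1$ and $P$.

Let $[s,t]$ be $\theta$-slow, with evaluated endpoints and $\theta'=\theta+2\eta_2\le\varepsilon/4$. We will find a $\theta'$-slow interval of smaller rank, again with evaluated endpoints.

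Set $u_0=s$, and let $u_{l+1}$ be the first index in $(u_l,t]$ that is linked to $u_l$, for as long as there is one. Let $u_*$ be the last index obtained. No index strictly between $u_l$ and $u_{l+1}$ is linked to $u_l$. Any unlinked set of such indices can therefore be enlarged by $u_l$, so $[u_l+1,u_{l+1}-1]$ has smaller rank than $[s,t]$. The same argument applies to $[u_*+1,t]$. Evaluate at $u_*$. There are two cases.

Suppose that $[u_*,t]$ is $\theta$-slow. Evaluate at $u_*+1$ and test the first step. By (9), $[u_*+1,t]$ is $\theta$-slow, and hence $\theta'$-slow.

Otherwise $[s,u_*]$ is $\theta$-slow. Take a shortest increasing sequence from $s$ to $u_*$ whose consecutive members are linked. Nonconsecutive members are not linked, so the sequence has at most $2P$ members. Evaluate at all of them and apply the value test to consecutive ones. They all have the label $i_s$. With $q=q_{i_s}$, adding the inequalities (7) gives

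$$q(y_{u_*})-q(y_s)>-(\theta+\eta_2)h(u_*-s).$$

Since $q$ is known, we can find, without evaluations, an $l$ such that

$$q(y_{u_{l+1}})-q(y_{u_l})>-(\theta+\eta_2)h(u_{l+1}-u_l).$$

Evaluate at $u_l$ and $u_{l+1}$ and apply the value test. It follows that $[u_l,u_{l+1}]$ is $\theta'$-slow. By (9), it is not a single step. Evaluate at $u_l+1$ and $u_{l+1}-1$, and test the first and last steps. By (9) again, $[u_l+1,u_{l+1}-1]$ is $\theta'$-slow.

This reduction uses at most $2P+4$ evaluations. Since $\varepsilon/8+2P\eta_2=\varepsilon/4$, it can be applied $P$ times, starting from $[0,N]$. If no test failed, we would obtain a nonempty interval of rank zero, which is impossible. □

To use a failed test, fix a model $i$ and put $\phi(w)=\|\nabla f(w)-g_i(w)\|$. For $y\ne z$ define the interval

$$J(y,z)=\left[\min\{\phi(y),\phi(z)\},\ \max\left\{\phi(y),\phi(z),\frac{|(f-q_i)(z)-(f-q_i)(y)|}{\|z-y\|}\right\}\right].$$

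It can be computed from evaluations at $y$ and $z$. By the mean value theorem and the continuity of $\phi$,

$$J(y,z)\subseteq\phi([y,z]). \tag{10}$$

**Lemma 2.4** *A failed test provides a model $i$, a number $\rho\ge\eta_0$ and distinct evaluated points $y,z\in\mathcal B_k$ such that $[3\rho,4\rho]\subseteq J(y,z)$ and every $w\in[y,z]$ with $\phi(w)\in[3\rho,4\rho]$ is new.*

*Proof* If (6) fails, take the segment from the anchor of $t$ to $y_t$, with $i=i_t$. It has an $(i,\eta_0)$-gap, and its interval $J$ contains $[\eta_0,\eta_1]$. If (7) fails, take $[y_s,y_t]$, with $i=i_s$. It has an $(i,\eta_1)$-gap, and its interval $J$ contains $[\eta_1,\eta_2]$. In both cases $J$ contains $[3\rho,4\rho]$, where $\rho$ is given by (5).

Let $\phi(w)\in[3\rho,4\rho]$ and let $j$ be any model. By (5), $\|g_j(w)-g_i(w)\|$ is either at most $\rho$ or greater than $5\rho$. In both cases $\|\nabla f(w)-g_j(w)\|>\rho\ge\eta_0$. □

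We can now count all evaluations other than those of Step 6.

**Lemma 2.5** *Under Assumption A, the number $K$ of iterations started by Algorithm 2.1 satisfies*

$$K\le1+8D\sqrt L\,(f(x^0)-f_{min})\,\varepsilon^{-3/2}. \tag{11}$$

*Each round makes at most $8P^2$ evaluations outside Algorithm 3.1.*

*Proof* Inequality (11) follows from (8). An anchor is created only when no earlier anchor gives a gap. So two anchors with the same label $i$ never span a segment with an $(i,\eta_0)$-gap, and a round has at most $P$ anchors by Lemma 2.2(b). The first anchor costs nothing, and a new point ends the round. Hence Step 3 makes at most $P$ evaluations per round. Steps 4 and 5 make at most $1+P(2P+4)$. The sum is at most $8P^2$. □

## 3 Searching for a new point along a segment

Let $S=[y,z]$, $i$ and $\rho$ be given by Lemma 2.4. The new points may occupy a tiny part of $S$, and ordinary bisection could add a logarithmic cost to every iteration. We avoid this by using earlier evaluations to indicate where to look.

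When the search starts, list all points evaluated during the whole run as $z_1,z_2,\dots$, with the most recent first and with repetitions. Every completed iteration makes at least one evaluation and moves the center by at most $r$. Therefore

$$\|w-z_a\|\le(a+2)r\le3ar\quad\text{for all }w\in\mathcal B_k. \tag{12}$$

The sets

$$I_a=\{w\in S:\ \|\nabla T_{z_a}(w)-g_i(w)\|\le7a^2\rho\}$$

are convex. Denote by $U_I$ the uniform probability measure on a segment $I$, and define

$$\nu=U_S+\sum_a a^{-2}\,U_{I_a},$$

where the sum includes only those $I_a$ that have positive length. This measure has a positive density on $S$, and $\nu(S)\le3$.

**Algorithm 3.1** Start with the bracket $[y,z]=S$ and the window $W=[3\rho,4\rho]$. For $t=1,2,\dots$, perform the following steps.

**Step 1:** Evaluate at the point $w$ that divides the bracket into two parts of equal $\nu$-measure.

**Step 2:** If $\phi(w)\in W$, call $w$ a *hit*, and replace $W$ with its closed end quarter farthest from $\phi(w)$. If this is the $\ell$-th hit, set $t_\ell=t$. If, in addition, $\ell>m$ and $t_\ell\le2t_{\ell-m}$, stop and return $w$.

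**Step 3:** Replace the bracket with one of its two parts whose interval $J$ contains $W$.

Every hit is new by Lemma 2.4. The search continues beyond the first hit in order to visit a piece that is responsible for its cost. That piece is then cheaper to find the next time.

**Lemma 3.1** *Step 3 of Algorithm 3.1 is always possible. If the algorithm does not stop, it produces infinitely many hits.*

*Proof* Suppose that $W\subseteq J(y,z)$ before Step 1, as is true initially. The absolute difference quotient of $f-q_i$ on $[y,z]$ is at most the larger of those on $[y,w]$ and $[w,z]$. Both $J(y,w)$ and $J(w,z)$ contain $\phi(w)$, so their union is an interval that contains $J(y,z)$. One of them thus contains both $\phi(w)$ and the endpoint of $W$ farthest from $\phi(w)$. It follows that it contains the window left by Step 2.

Since $\nu\ge U_S$, the length of the bracket tends to zero. By (10) and the uniform continuity of $\phi$ on $S$, so does the length of $W$. The window shrinks only at hits. □

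For each piece $c$, define $\Lambda_c$ as follows. If some $z_a$ belongs to $X_c$, call the least such $a$ the *age* of $c$, and set $\Lambda_c=17a^4$. Otherwise call $c$ *unseen*, and set $\Lambda_c=2M/(Lr)+2(k+1)$. The next lemma says that recently visited pieces are not steep with respect to $\nu$.

**Lemma 3.2** *If $p$ and $p'$ are distinct hits in the same piece $X_c$, then*

$$|\phi(p')-\phi(p)|\le\Lambda_c\,\rho\,\nu([p,p']).$$

*Proof* Write $d=p'-p$ and $v=\nu([p,p'])$. Since $S$ has length at most $2r$, we have $\|d\|\le2rv$. Moreover,

$$|\phi(p')-\phi(p)|\le\|\nabla f_c(p')-\nabla f_c(p)-B_id\|. \tag{13}$$

On $\mathcal B_k$, the Hessians of $f_1,\dots,f_m$ have norm at most $M+L(k+1)r$, and so does $B_i$. The right-hand side of (13) is therefore at most $4r(M+L(k+1)r)v$. As $2Lr^2=\eta_0\le\rho$, this proves the claim for an unseen piece.

Now let $c$ have age $a$. By (3) and (12), at both $p$ and $p'$,

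$$\|\nabla T_{z_a}-g_i\|\le\tfrac92La^2r^2+4\rho\le7a^2\rho.$$

Hence $[p,p']\subseteq I_a$. The affine map $\nabla T_{z_a}-g_i$ changes by at most $14a^2\rho$ between the endpoints of $I_a$. Thus

$$\|(H(z_a)-B_i)d\|\le14a^2\rho\,U_{I_a}([p,p'])\le14a^4\rho v.$$

By (12) and the Lipschitz continuity of $\nabla^2f_c$,

$$\|\nabla f_c(p')-\nabla f_c(p)-H(z_a)d\|\le3Lar\|d\|\le3a\rho v.$$

Adding these two bounds in (13) gives the result. □

**Lemma 3.3** *Under Assumption A, Algorithm 3.1 stops and returns a new point. There is a piece $c$, containing one of its hits, such that it makes at most $60m^2+4\log_2\Lambda_c$ evaluations.*

*Proof* Suppose that the algorithm reaches hit number $\ell>m$, and put $s=t_{\ell-m}$. The hits numbered $\ell-m,\dots,\ell$ lie in a bracket of measure at most $6\cdot2^{-s}$. Two of these $m+1$ hits belong to the same piece $c$.

After hit $j$, the window has length $4^{-j}\rho$, and its distance from the value of $\phi$ at that hit is at least $4^{-j}\rho$. So the values of $\phi$ at our two hits differ by at least $4^{-\ell}\rho$. Lemma 3.2 gives

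$$s\le2\ell+\log_2(6\Lambda_c).$$

The algorithm did not stop earlier, so $t_j>2t_{j-m}$ for $m<j<\ell$. Hence

$$s\ge2^{\lfloor(\ell-m-1)/m\rfloor}\ge2^{\ell/m-2},$$

that is, $\ell\le m(2+\log_2s)$. Using $2m\log_2s\le4m\sqrt s\le s/2+8m^2$, we obtain

$$s\le30m^2+2\log_2\Lambda_c. \tag{14}$$

Since $s\ge\ell-m$ and there are finitely many pieces, (14) bounds $\ell$. By Lemma 3.1 the algorithm stops. At the last hit it has made $t_\ell\le2s$ evaluations, and the bound follows from (14). □

The main result follows by charging each search to the piece given by Lemma 3.3.

**Theorem 3.1** *Let Assumption A hold and let $\varepsilon>0$. Then Algorithm 2.1 returns an $\varepsilon$-stationary point after at most*

$$C_m\left(1+\frac{\sqrt L\,(f(x^0)-f_{min})}{\varepsilon^{3/2}}\right)+8(m-1)\log_2\left(1+\frac{M}{\sqrt{L\varepsilon}}\right)$$

*evaluations. The constant $C_m$ depends only on $m$, and $\log C_m=O(m\log 2m)$.*

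*Proof* By Lemmas 2.1, 2.5 and 3.3, the algorithm stops after a finite number $E$ of evaluations. It calls Algorithm 3.1 at most $(m-1)K$ times. Charge each call to the piece of Lemma 3.3.

A piece that is charged while unseen is visited during that call, and the piece of $x^0$ is never unseen. So at most $m-1$ calls are charged to unseen pieces. Each of them makes at most

$$60m^2+4\log_2\left(\frac{2M}{Lr}+2K\right)$$

evaluations.

Consider a call charged to a piece of age $a$. Since $16\log_2a\le32\sqrt a\le512m+a/(2m)$, its number of evaluations is at most

$$60m^2+17+16\log_2a\le600m^2+\frac a{2m}.$$

Associate with this call the block of $a$ evaluations that immediately precedes it. The block begins with the latest visit to the charged piece, and the call visits that piece again. Consequently, blocks of different calls charged to the same piece are disjoint. The ages charged to one piece add up to at most $E$, and all charged ages add up to at most $mE$.

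Together with Lemma 2.5, these estimates give

$$E\le1+(8mP^2+600m^3)K+\frac E2+4(m-1)\log_2\left(\frac{2M}{Lr}+2K\right).$$

As $Lr=\sqrt{L\varepsilon}/D$, the argument of the logarithm is at most $2DK(1+M/\sqrt{L\varepsilon})$. Using $\log_2(2DK)\le2DK$, we find

$$E\le(2+16mP^2+1200m^3+16mD)K+8(m-1)\log_2\left(1+\frac M{\sqrt{L\varepsilon}}\right).$$

By (11), the theorem holds with $C_m=8D(2+16mP^2+1200m^3+16mD)$. □

The method of [14] needs neither the tolerance nor the smoothness constant. The same can be arranged here, with a larger constant.

**Corollary 3.1** *There is a deterministic algorithm, whose only input is $x^0$, with the following property. For every $f$ that satisfies Assumption A there is a constant $C$ such that, for all $\varepsilon\in(0,1]$, one of the first $C\varepsilon^{-3/2}$ evaluated points is $\varepsilon$-stationary. The constant depends only on $m$, $L$, $M$ and $f(x^0)-f_{min}$.*

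*Proof* For $j=1,2,\dots$, let process $j$ run Algorithm 2.1 from $x^0$, with both $m$ and $L$ replaced by $j$, successively for the tolerances $1,1/2,1/4,\dots$. Abandon the process if its list ever exceeds $j$ models. Assign to it the evaluation slots whose numbers are odd multiples of $2^{j-1}$. Each process does a finite amount of work between evaluations.

For $j=\lceil\max\{m,L\}\rceil$, Assumption A holds with the parameters of process $j$. Summing the bounds of Theorem 3.1 over the tolerances, this process reaches tolerance $\varepsilon$ within $O(\varepsilon^{-3/2})$ of its own evaluations. The interleaving multiplies that number by at most $2^j$. □

All points evaluated by Algorithm 2.1 lie within distance $r$ of the level set $\{f\le f(x^0)\}$. Theorem 3.1 therefore needs the Lipschitz condition only on a convex set that contains this neighbourhood. In particular, it applies to $\psi+\sum_{l=1}^p\max\{0,h_l\}^2$, with $m=2^p$, when $\psi,h_1,\dots,h_p$ are three times continuously differentiable and the level set is bounded.

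## 4 Sharpness of the bound

Fix $m$ and positive numbers $L$, $M$, $F$ and $\varepsilon$. Consider all problems, in all dimensions, that satisfy Assumption A with $\max_c\|\nabla^2f_c(x^0)\|\le M$ and $f(x^0)-f_{min}\le F$. Let $E^*$ be the least number of evaluations with which a deterministic algorithm can guarantee to return an $\varepsilon$-stationary point on this class. Put

$$X=\frac{\sqrt L\,F}{\varepsilon^{3/2}},\qquad Y=\frac M{\sqrt{L\varepsilon}}.$$

We use the following result of Carmon, Duchi, Hinder and Sidford [5, Theorem 1]. There are absolute constants $c_0,c_1>0$ such that, if $X\ge c_0$, every deterministic algorithm needs at least $c_1X$ evaluations on some function with $L$-Lipschitz Hessian and $f(x^0)-\inf f\le F$. Their examples are rotated and rescaled copies of functions whose gradients have an absolute Lipschitz constant [5, Lemma 3]. After the rescaling, the Hessians are bounded by an absolute multiple of $\sqrt{L\varepsilon}$. Enlarging $c_0$ if necessary, we have

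$$E^*\ge c_1X\quad\text{if }X,Y\ge c_0. \tag{15}$$

The next lemma shows that the logarithm in (2) is needed already with four quadratic pieces on the real line.

**Lemma 4.1** *If $m\ge4$ and $\kappa=MF/\varepsilon^2\ge4$, then $E^*\ge\frac12\log_2\kappa-6$.*

*Proof* Let $n=1$, $x^0=0$ and $R=F/(4\varepsilon)$, so that $MR\ge\varepsilon$. For $\tau\in[0,R]$ put

$$p=2\varepsilon+\sqrt{8\varepsilon^2+4\varepsilon M\tau}\le6\sqrt{\varepsilon MR}.$$

Define $f$ by $f(0)=0$ and the following continuous derivative. It equals $-2\varepsilon$ up to $\tau$, rises with slope $M$ to the value $p$, falls with slope $-M$ to the value $2\varepsilon$, and is constant afterwards. Then $f$ has four quadratic pieces, and

$$\inf f=-2\varepsilon\tau-2\varepsilon^2/M\ge-F.$$

The transition occupies the interval $V_\tau=[\tau,\tau+2p/M]$, which contains all $\varepsilon$-stationary points. Across it, $f$ increases by $(p^2-4\varepsilon^2)/M$. By the choice of $p$, we have $f(x)=-2\varepsilon x$ to the left of $V_\tau$ and $f(x)=2\varepsilon x$ to its right. Neither expression depends on $\tau$.

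Let $\tau$ range over the multiples of $13\sqrt{\varepsilon R/M}$ in $[0,R]$. This gives more than $\sqrt\kappa/26$ disjoint intervals $V_\tau$. Regard the returned point as one more evaluation. Until $V_\tau$ is reached, each evaluation has only two possible answers. Hence the first point reached in $V_\tau$ belongs to a set of fewer than $2^{E^*+1}$ points that does not depend on $\tau$. It follows that $2^{E^*+1}>\sqrt\kappa/26$. □

**Theorem 4.1** *There are absolute constants $c_2,c_3>0$ such that, if $m\ge4$ and $X,Y\ge c_2$, then*

$$c_3\,(X+\log_2Y)\le E^*\le2C_m\,(X+\log_2Y).$$

*Proof* Take $c_2=\max\{2,c_0,12/c_1\}$. The upper bound follows from Theorem 3.1. Since $\kappa=XY$, adding (15) and the bound of Lemma 4.1 gives

$$2E^*\ge c_1X+\tfrac12\log_2(XY)-6\ge\tfrac{c_1}2X+\tfrac12\log_2Y.\qquad\square$$

## 5 Final remarks

For a continuously differentiable function with a fixed number of pieces with Lipschitz Hessians, the jumps between pieces do not change the exponent $3/2$. They cost an additive logarithm and, in our analysis, a factor that depends on the number of pieces.

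That factor is far too large for practical use, especially for penalty functions, where $m$ may be exponential in the number of constraints. We do not know whether a polynomial dependence on $m$ is possible. Furthermore, Algorithm 2.1 saves evaluations by taking many short steps on its models, and we claim no saving in arithmetic operations. It would be useful to know whether separable subproblems like those of [14] can replace these paths.

Finally, our results concern first-order stationarity. The second-order result in [14, Theorem 2.2] is stated in terms of the smallest eigenvalue of the Hessian, which need not exist where pieces meet. The Goldstein-type conditions studied in [11] may be the appropriate substitute.
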